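\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sV}{\mathcal V}
\newcommand{\sR}{\mathcal R}
\newcommand{\sE}{\mathcal E}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\sL}{\mathcal L}
\newcommand{\sW}{\mathcal W}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\bL}{\bar L}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Sharp Generalization Bounds for Knowledge Graph Representation Learning with Message Passing over the Training Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural knowledge graph encoder uses its training triplets twice: as labeled examples, and as the edges along which messages travel. We prove generalization bounds for the ReED framework of Lee, Hwang and Whang that account for both uses. Consider $m$ training triplets, $|\sR|$ relations, $|\sV|$ entities, a fixed depth, and a norm-to-margin ratio $\beta$. If each training triplet is masked while it is scored, the worst-case generalization gap is $\widetilde\Theta(\sqrt{|\sR|\beta^3/m})$, whereas it is $\widetilde\Theta(\sqrt{|\sR|\beta^2/m})$ on a fixed graph. Without masking, the bound acquires a term $|\sV|\beta/m$, which cannot be removed. We also show that the earlier bound can fail when the graph is built from the training set. On a fixed graph, where it is valid, we replace its linear dependence on the dimension by a polylogarithmic one and remove a factor that can grow like $|\sR|^{2L}$ for $L$ layers.
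\end{abstract}

\section{Introduction}
A knowledge graph stores facts as triplets such as (\texttt{Aspirin}, \texttt{Treats}, \texttt{Headache}), and completing it means deciding which unobserved triplets are true. Knowledge graph representation learning (KGRL) scores triplets from learned vectors. In models such as R-GCN~\cite{rgcn} and CompGCN~\cite{comp}, these vectors are computed by passing messages along the training triplets.

Lee, Hwang and Whang~\cite{reed} introduced the ReED framework, which covers these encoders and many shallow models. Up to logarithms, their Theorems~4.4 and~4.5 bound the generalization gap by
\begin{equation}\label{eq:old}
\sqrt{(1-p)K_0/m},\qquad K_0=|\sR|(L+1)^3\,d\,\beta_0^2 .
\end{equation}
Here $m$ is the number of training triplets, $p$ is their share of all triplets, $L$ is the depth, $d$ is the largest dimension, and $\beta_0$ is a norm bound on the scores divided by the margin. We know of no later improvement for this framework.

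Two questions remain. First, the proof of \eqref{eq:old} treats the classifier as a fixed function of its parameters. When messages follow the training triplets, that function changes with the sample, and it can recognize a training triplet by finding it in the graph. Second, $K_0$ is large. One-hot features make $d$ at least the number of entities, and $\beta_0$ can grow like $|\sR|^L$ even for a mean aggregator. We address both questions. Our contributions are the following.

\begin{itemize}[nosep]
\item We prove a transductive bound for classifiers that read the training set at prediction time (Theorem~\ref{thm:general}). It needs only covering numbers on fixed graphs and stability under random edge deletion.
\item For ReED on the training graph, we obtain bounds with and without masking of the target triplet (Theorem~\ref{thm:main}). The dimension enters only through logarithms.
\item Up to logarithms, we reduce $K_0$ by a factor of at least $d$ on a fixed graph. With one-hot features, we reduce it by a factor of order $|\sR|(L+1)^3$ for arbitrary graph diffusion, including attention (Theorem~\ref{thm:second}).
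\item We prove matching lower bounds (Theorem~\ref{thm:lower}). The exponent of the norm-to-margin ratio is exactly two on a fixed graph and exactly three on a masked training graph. Without masking, \eqref{eq:old} can fail.
\end{itemize}

\section{Triplet Classification with a Training Graph}
Let $\sE\subseteq\sV\times\sR\times\sV$ be a set of $n$ triplets $z=(h,r,t)$ with labels $y_z\in\{0,1\}$. The training set $\hE$ is a uniformly random $m$-element subset of $\sE$, where $1\le m<n$, and $p=m/n$. A classifier $f$ assigns two scores to each triplet. Its margin and margin loss are
\[
g(z)=f(z)[y_z]-f(z)[1-y_z],\qquad
\sL_{\gamma,\mathcal Z}(f)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\ind[g(z)\le\gamma].
\]
We bound the following quantity, which dominates the one bounded in~\cite{reed}:
\begin{equation}\label{eq:gap}
\Gap_\gamma(f):=(1-p)\big[\sL_{0,\sE\setminus\hE}(f)-\sL_{\gamma,\hE}(f)\big]
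\ \ge\ \sL_{0,\sE}(f)-\sL_{\gamma,\hE}(f).
\end{equation}

Write $f_w(z;T)$ and $g_w(z;T)$ for the scores and the margin of a model with parameters $w$ whose graph is built from $T\subseteq\sE$. The \emph{unmasked} and \emph{masked} classifiers are
\[
f_w(z)=f_w(z;\hE),\qquad f_w^\circ(z)=f_w(z;\hE\setminus\{z\}).
\]
They agree on all held-out triplets. Masking changes only how the training loss is measured, and involves no retraining.

\paragraph{Notation}
The row $v$ of a matrix $M$ is $M[v]$, and $\one$ is an all-one column. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. An $\varepsilon$-cover of a class of functions on $\sE$ is a set of functions that approximates every member within $\varepsilon$ at every triplet. The set $T_q$ is obtained from $T$ by deleting each element independently with probability $q$. The letter $C$ denotes absolute constants.

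\section{The ReED Framework}
We recall the model of~\cite{reed}, displaying its dependence on $T$.

\subsection{Message-Passing Encoder}
\begin{definition}[RAMP Encoder]
Let $H^{(0)}=X_{\rm ent}$ and $R^{(0)}=X_{\rm rel}$ be fixed entity and relation features. For $l=1,\dots,L$, set $R^{(l)}=R^{(l-1)}U_0^{(l)}$ and
\begin{align*}
M_r^{(l)}&=\psi(H^{(l-1)})W_r^{(l)}+\one\,\psi(R^{(l-1)}[r])U_r^{(l)},\\
H^{(l)}&=\phi\Big(H^{(l-1)}W_0^{(l)}+\rho\Big(\sum_{r\in\sR}S_r^{(l)}(T)M_r^{(l)}\Big)\Big),
\end{align*}
where $S_r^{(l)}(T)\in\mathbb R^{\sV\times\sV}$ are the diffusion matrices.
\end{definition}

For the \emph{sum aggregator}, entry $(t,h)$ of $S_r^{(l)}(T)$ indicates whether $(h,r,t)$ is a true triplet in $T$. The \emph{mean aggregator} divides each nonzero row by the number of true triplets of $T$ entering $t$. The \emph{per-relation mean} of R-GCN counts only those with relation $r$.

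\subsection{Triplet Classification Decoders}
\begin{definition}[TD and SM Decoders]
For $j\in\{0,1\}$, the translational distance (TD) and semantic matching (SM) scores are
\[
f_w(z;T)[j]=\begin{cases}
-\big\|H^{(L)}[h]\overline W_r^{j}+R^{(L)}[r]\overline U_r^{j}-H^{(L)}[t]V_r^{j}\big\|&\text{(TD)},\\[2pt]
H^{(L)}[h]\,\overline U_r^{j}\,H^{(L)}[t]^\top&\text{(SM)}.
\end{cases}
\]
\end{definition}
The parameter $w$ collects all the weight matrices. We let $d$ be their largest dimension and put $\bL=L+1$.

\section{Generalization Bounds for ReED on the Training Graph}

\subsection{A Transductive Bound for Sample-Dependent Classifiers}
Our first result applies to any family of classifiers $f_w(\cdot\,;T)$. It is proved in Appendix~\ref{app:general}.

\begin{theorem}[Generalization Bound for Masked Classifiers]\label{thm:general}
Let $\gamma>0$, $\delta\in(0,1)$, $K\ge0$, $A\ge1$ and $J=\lceil2\log_2n\rceil+2$. Suppose that for every $T\subseteq\sE$ with $|T|\le m$,
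\begin{enumerate}[label=(\roman*),nosep]
\item the class $\{g_w(\cdot\,;T)\}_w$ has a $\gamma/(12J)$-cover of size at most $e^K$;
\item $\EE|g_w(z;T_q)-g_w(z;T)|\le Aq\gamma$ for all $w$, $z$ and $q\in[0,1]$.
\end{enumerate}
Then, with probability at least $1-\delta$, every $w$ satisfies
\[
\Gap_\gamma(f_w^\circ)\le7(J+1)\sqrt{\frac{1-p}{m}\,A\Big[(J+1)K+\ln\frac{4(J+1)n(n+1)}{\delta}\Big]} .
\]
\end{theorem}

The covers for different $T$ need not be related. Condition (ii) concerns one prediction at a time, so it allows an edge near a hub to affect almost all predictions. The proof splits $\sE$ into random nested blocks and scores each triplet with its whole block removed. Halving the blocks doubles the number of covers that must be paid for, but it halves the variance of the correction to the loss. Each level therefore contributes the same amount to the bound.

\subsection{Generalization Bounds for ReED}
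We use the following assumptions.
\begin{enumerate}[label=A.\arabic*,nosep]
\item The activations $\phi,\rho,\psi$ apply a scalar function to each entry, vanish at zero, and have Lipschitz bounds $C_\phi,C_\rho,C_\psi>0$. The rows of $X_{\rm ent}$ and $X_{\rm rel}$ have norms at most $x_{\rm ent}>0$ and $x_{\rm rel}>0$.
\item For some $k>0$, we have $\sum_r\|S_r^{(l)}(T)[v]\|_1\le k$ for all $l$, $v$ and $|T|\le m$.
\item For all such $l,v,T$ and all $q\in[0,1]$, we have $\EE\sum_r\|S_r^{(l)}(T_q)[v]-S_r^{(l)}(T)[v]\|_1\le2qk$.
\end{enumerate}
For the three aggregators above, A.3 follows from A.2. Indeed, a sum loses a fraction $q$ of its mass on average, and deleting $i$ of the $a$ terms of a mean moves its weights by at most $2i/a$ in $\ell_1$.

For $0<\sigma\le s$, let $\sW(\sigma,s)$ contain the parameters whose matrices all have spectral norm at most $\sigma$ and Frobenius norm at most $s$. Put $\nu=s/\sigma$, $\kappa=C_\phi C_\rho C_\psi k$ and $\tau=C_\phi+\kappa$, and define
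\[
\Lambda_l=\sigma^lx_{\rm rel},\qquad \Phi_0=x_{\rm ent},\qquad
\Phi_l=\sigma(\tau\Phi_{l-1}+\kappa\Lambda_{l-1}).
\]
By induction, the rows of $H^{(l)}$ and $R^{(l)}$ have norms at most $\Phi_l$ and $\Lambda_l$. The resulting score bound $B$, the norm-to-margin ratio $\beta$, and our logarithmic factor $\lambda$ are
\[
B=\begin{cases}\sigma(2\Phi_L+\Lambda_L)&\text{(TD)},\\ \sigma\Phi_L^2&\text{(SM)},\end{cases}
\qquad \beta=\max\{1,B/\gamma\},\qquad \lambda=\ln(n|\sV|d).
\]

\begin{theorem}[Generalization Bounds on the Training Graph]\label{thm:main}
Assume A.1--A.3, take either decoder, and fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $0<\sigma\le s$ and all $w\in\sW(\sigma,s)$,
\[
\Gap_\gamma(f_w^\circ)\le\varepsilon_*,\qquad
\Gap_\gamma(f_w)\le\varepsilon_*+16(1-p)\frac{L\beta|\sV|}{m},
\]
where
\[
\varepsilon_*=C\lambda^5\sqrt{\frac{1-p}{m}\Big[|\sR|\bL^4\nu^4\beta^3+\bL\beta\ln\frac1\delta\Big]} .
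\]
\end{theorem}

\begin{theorem}[Generalization Bounds for Fixed and Arbitrary Diffusion]\label{thm:second}
Assume A.1--A.2, take either decoder, and fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $0<\sigma\le s$ and all $w\in\sW(\sigma,s)$,
\[
\Gap_\gamma(f_w)\le C\sqrt{\frac{1-p}{m}\Big[K\lambda^5+\ln\frac1\delta\Big]}
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $K=|\sR|\bL^3\nu^4\beta^2$, if the diffusion matrices are fixed before $\hE$ is drawn;
\item $K=(|\sV|+|\sR|\nu^2)\nu^2\beta^2$, even if they depend arbitrarily on $\hE$ and on learned parameters.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main} from a covering bound established in Appendix~\ref{app:cover}. The difficulty in that bound is that every relation has its own weights in every layer. We sample features that all relations share, so that the number of relations is paid for additively across layers.

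The choice $\sigma=s$ is always allowed, and gives bounds in terms of Frobenius norms alone.

\begin{corollary}[Simplified Bounds]\label{cor:simple}
Take $\sigma=s$ and regard $L$ and $\delta$ as constants. Under the respective assumptions above, and up to logarithms, the gap is at most
\[
\begin{cases}
\sqrt{|\sR|\beta^2/m}&\text{(fixed graph)},\\
\sqrt{|\sR|\beta^3/m}&\text{(training graph, masked)},\\
\sqrt{|\sR|\beta^3/m}+|\sV|\beta/m&\text{(training graph, unmasked)},\\
\sqrt{(|\sV|+|\sR|)\beta^2/m}&\text{(arbitrary diffusion)}.
\end{cases}
\]
\end{corollary}

We now compare with \eqref{eq:old}, using its explicit form in~\cite[Appendix~D]{reed}. There, $\beta_0$ is the value of $B/\gamma$ obtained with $\sigma=s$, with the spectral norms of the feature matrices, and with $k=\sum_rk_r$, where $k_r$ bounds the $\ell_1$ norms of the rows of $S_r^{(l)}$. For fixed matrices and for the three aggregators, we may take $k\le\sum_rk_r$. Hence $\beta\le\max\{1,\beta_0\}$, and Theorem~\ref{thm:second}(a) saves a factor $d$ up to logarithms.

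The saving can be much larger. The mean aggregator has $k=1$, while $\sum_rk_r$ can equal $|\sR|$. With 1-Lipschitz activations and one-hot features, this reduces the complexity by a further factor of order $((1+|\sR|)/2)^{2L}$ for TD, and by its square for SM. Taking $\sigma<s$ replaces $s^{2L+2}$ by $s^4\sigma^{2L-2}$ for TD, and $s^{4L+2}$ by $s^4\sigma^{4L-2}$ for SM.

With one-hot features, $d\ge\max\{|\sV|,|\sR|\}$. Up to logarithms, Theorem~\ref{thm:second}(b) then establishes \eqref{eq:old} on the unmasked training graph and improves $K_0$ by a factor of order $|\sR|\bL^3$. It also allows attention weights in the diffusion matrices, a case left open in~\cite{reed}.

\section{Lower Bounds}
The first two rates in Corollary~\ref{cor:simple} are optimal up to logarithms, and so is the additive term in the third. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bounds for ReED]\label{thm:lower}
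There are absolute constants $c,b_0>0$ such that the following instances exist for either decoder. Each satisfies A.1--A.3, has $L=1$ and $p=1/2$, has $\beta=\Theta(b)$ at $\sigma=s=1$, and uses only classifiers for which \eqref{eq:gap} is an equality.
\begin{enumerate}[label=(\alph*)]
\item For every $|\sR|$, every even $b\ge b_0$ and every multiple $n$ of $|\sR|b^2$, an instance with fixed diffusion matrices and
\[\EE\sup_{w\in\sW(1,1)}\Gap_\gamma(f_w)\ge c\sqrt{|\sR|b^2/m}.\]
\item For every $|\sR|$, every even $b\ge b_0$ and every multiple $n$ of $|\sR|b^3$, an instance with the sum aggregator and
\[\EE\sup_{w\in\sW(1,1)}\Gap_\gamma(f_w^\circ)\ge c\sqrt{|\sR|b^3/m}.\]
\item For all integers $1\le b\le N$ and every even $n\in[Nb,N^2]$, an instance with the sum aggregator, $|\sV|=N+1$, $|\sR|\le b+1$, and a single $w\in\sW(1,1)$ with
\[\EE\Gap_\gamma(f_w)=Nb/(4m).\]
\end{enumerate}
\end{theorem}

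Take $b=1$ and $n=N$ in (c). Every training set then has margin loss $0$, while the loss on $\sE$ is $1/2$. In this instance $|\sR|=1$, $d=2$, $\gamma=1/2$, the activations are the identity, and all norms entering $\beta_0$ are at most one. The bound of~\cite{reed} would give a gap of $O(\sqrt{\ln n/n})$. Thus Theorems~4.4 and~4.5 of that paper do not hold for general features when the diffusion matrices are built from $\hE$. The objection does not apply when $L=0$ or when the matrices are fixed.

Part (b) shows that masking does not remove all information about the sample. A masked training triplet sees one fewer edge at its tail than a held-out triplet with the same tail, and an oscillating activation can detect this difference.

\section{Related Work and Discussion}
The closest work is~\cite{reed}, which combines the transductive PAC-Bayesian theorem of B\'egin et al.~\cite{begin} with the perturbation method of~\cite{neyshabur,liao}. The same authors later studied subgraph reasoning for inductive completion~\cite{hwang}. Yi~\cite{yi} refines PAC-Bayesian bounds for graph convolutional networks on independently sampled graphs. For link prediction, Vasileiou et al.~\cite{vasileiou} give a transductive bound that uses a cover of the input space and an additive uniform stability term. The bound of Jiao et al.~\cite{jiao} contains the spectral distance between the true and observed adjacency matrices. Our masked bound needs neither term, and it tends to zero even when a constant fraction of the edges is hidden.

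The harm caused by leaving a target link in the graph is known in practice~\cite{fakeedge,zhu}. Our results quantify it for ReED. Foster et al.~\cite{foster} analyze sample-dependent hypothesis sets under a stability condition for replacing one example. In ReED, one edge can change a loss from zero to one, so we use stability on average.

Several of our tools have earlier sources. The nested blocks follow Feldman and Vondr\'ak~\cite{fv} and Bousquet, Klochkov and Zhivotovskiy~\cite{bkz}. We combine them with a separate cover for each block to obtain uniformity in $w$. Our covering argument builds on the approximate description length method and the multiscale estimators of Daniely and Granot~\cite{dg1,dg2}, on importance sampling of inner products~\cite{daliri}, and on perceptron-based covers~\cite{zhang}. For feed-forward networks, bounds with little or no dependence on width are studied in~\cite{golowich,dg2}, and joint Frobenius and operator norm constraints in~\cite{frobop}. We claim no novelty for that special case.

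\section{Conclusion and Future Work}
At fixed depth and up to logarithms, passing messages over a masked training graph raises the worst-case complexity of ReED from $|\sR|\beta^2$ to $|\sR|\beta^3$. Without masking, the average training degree $m/|\sV|$ must also exceed $\beta$ in the worst case.

Our constants and logarithmic factors are large, so the improvements are asymptotic. We require entrywise activations, which include all the examples in~\cite{reed} but not every Lipschitz map. We do not claim optimal powers of $L$ or $\nu$. The cubic lower bound uses an activation that depends on $b$, and the correct exponent for ReLU remains open. So does the optimality of the square-root term in the unmasked bound.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Let $\xi_z$, $z\in\sE$, be independent Bernoulli$(p)$ variables, and let $\hE=\{z:\xi_z=1\}$. Conditioning on $|\hE|=m$ gives our sampling model. This event has probability at least $1/(n+1)$, since $m$ is a mode of the binomial distribution. Put $\omega_z=(p-\xi_z)^2+p(1-p)$. When $|\hE|=m$, we have $\sum_z\omega_z=2m(1-p)$.

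Let $\ell$ equal $1$ on $(-\infty,\gamma/4]$, equal $0$ on $[3\gamma/4,\infty)$, and be linear in between. If $u$ is within $\gamma/4$ of the margin $g$ of a classifier $f$, then $\ind[g\le0]\le\ell(u)\le\ind[g\le\gamma]$. Since $p(n-m)=m(1-p)$, on the event $|\hE|=m$ this gives
\begin{equation}\label{eq:ramp}
m\Gap_\gamma(f)\le\sum_{z\in\sE}(p-\xi_z)\ell(u(z)).
\end{equation}

We use a self-normalized inequality of the type found in~\cite{bt}.

\begin{lemma}\label{lem:self}
Fix $P\subseteq\sE$, real numbers $\Delta(z)$, and $\mu,x>0$. Under Bernoulli sampling, with probability at least $1-e^{-x}$,
\[\sum_{z\in P}(p-\xi_z)\Delta(z)\le\frac\mu2\sum_{z\in P}\omega_z\Delta(z)^2+\frac x\mu .\]
\end{lemma}
\begin{proof}
Let $X$ be bounded and centered, let $X'$ be an independent copy, and put $Z=X-X'$. By Jensen's inequality over $X'$ and the symmetry of $Z$,
\[\EE e^{X-X^2/2-\EE X^2/2}\le\EE e^{Z-Z^2/2}=\EE\big[\cosh(Z)e^{-Z^2/2}\big]\le1 .\]
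Multiply these bounds for $X=\mu(p-\xi_z)\Delta(z)$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix a set of at most $e^K$ functions on $\sE$. With probability at least $1-\delta$ over a uniform $m$-subset $\hE$, every classifier whose margin is within $\gamma/4$ of one of them satisfies
\[\Gap_\gamma(f)\le2\sqrt{\tfrac{1-p}{m}\big[K+\ln\tfrac{n+1}{\delta}\big]} .\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:self} to $\ell\circ u$ for each $u$ in the set, with $x=K+\ln((n+1)/\delta)$ and $\mu=\sqrt{x/(m(1-p))}$. Take a union bound, condition on $|\hE|=m$, and use \eqref{eq:ramp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\varepsilon=\gamma/(12J)$. For every $T$ with $|T|\le m$, list the cover in (i) as $c_{T,\iota}$, $1\le\iota\le\lfloor e^K\rfloor$, with repetitions if needed. For larger $T$, set $c_{T,\iota}=0$. Define
\[x=(J+1)K+\ln\frac{4(J+1)n(n+1)}\delta,\qquad \Omega=12Am(1-p),\qquad \mu_j=2^j\sqrt{x/\Omega}.\]

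\emph{Nested blocks.}
Give each triplet an independent uniform string of $J$ bits, independently of $\hE$. A level-$j$ block is a nonempty class of triplets with the same first $j$ bits. Consider such a block $P$, its ancestors $\sE=P_0\supseteq\dots\supseteq P_j=P$, and any indices $\iota_0,\dots,\iota_j$. On $P$, define
\[
c_i=c_{\hE\setminus P_i,\iota_i},\qquad u_0=c_0,\qquad
u_i=u_{i-1}+\operatorname{soft}(c_i-c_{i-1}),
\]
where $\operatorname{soft}(a)=\operatorname{sign}(a)(|a|-2\varepsilon)_+$. Let $\Delta_0=\ell(u_0)$, and let $\Delta_j=\ell(u_j)-\ell(u_{j-1})$ for $j\ge1$.

Given the strings and the indices, $\Delta_j$ depends on the sample only through $\hE\setminus P$. We can therefore apply Lemma~\ref{lem:self} conditionally on the strings and on $\hE\setminus P$. Except with probability $e^{-x}$,
\begin{equation}\label{eq:block}
\sum_{z\in P}(p-\xi_z)\Delta_j(z)\le\frac{\mu_j}2\sum_{z\in P}\omega_z\Delta_j(z)^2+\frac x{\mu_j}.
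\end{equation}
There are at most $(J+1)n$ blocks, each with at most $e^{(J+1)K}$ index sequences. After conditioning on $|\hE|=m$, the probability that some inequality \eqref{eq:block} fails is at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta$ the set $\hE$ has the following property: all the inequalities hold with probability at least $3/4$ over the strings. Fix such an $\hE$ and any $w$. From now on, only the strings are random.

\emph{Choice of indices.}
For each block $P$, choose an index whose cover element is within $\varepsilon$ of $g_w(\cdot\,;\hE\setminus P)$. These choices define $c_j$, $u_j$ and $\Delta_j$ on all of $\sE$. Let $P_j(z)$ be the level-$j$ block of $z$, and put $g_j(z)=g_w(z;\hE\setminus P_j(z))$. Since $|c_j-g_j|\le\varepsilon$, the definition of $\operatorname{soft}$ gives
\begin{equation}\label{eq:track}
|u_j-u_{j-1}|\le|g_j-g_{j-1}|,\qquad |u_J-g_J|\le(2J+1)\varepsilon\le\gamma/4 .
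\end{equation}

\emph{Variance of the increments.}
The set $\hE\setminus P_j(z)$ is distributed as $(\hE\setminus\{z\})_q$ with $q=2^{-j}$. By (ii) and the triangle inequality, $\EE|g_j(z)-g_{j-1}(z)|\le3A\gamma2^{-j}$. The function $\ell$ is $(2/\gamma)$-Lipschitz and $|\Delta_j|\le1$, so \eqref{eq:track} yields $\EE\Delta_j(z)^2\le6A2^{-j}$. This also holds for $j=0$. Consequently,
\[
Z:=\sum_{j=0}^J\frac{\mu_j}2\sum_{z\in\sE}\omega_z\Delta_j(z)^2
\quad\text{satisfies}\quad \EE Z\le\tfrac12(J+1)\sqrt{x\Omega}.
\]

\emph{Conclusion.}
The event $Z>(J+1)\sqrt{x\Omega}$ has probability at most $1/2$. Some two strings coincide with probability at most $\binom n22^{-J}\le1/8$. Since $1/4+1/2+1/8<1$, there are distinct strings for which $Z\le(J+1)\sqrt{x\Omega}$ and every inequality \eqref{eq:block} holds. For these strings, $g_J$ is the margin of $f_w^\circ$. Level $j$ has at most $2^j$ blocks, and $\ell(u_J)=\sum_j\Delta_j$. Summing \eqref{eq:block} and using \eqref{eq:ramp} and \eqref{eq:track}, we obtain
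\[m\Gap_\gamma(f_w^\circ)\le Z+\sum_{j=0}^J\frac{2^jx}{\mu_j}\le2(J+1)\sqrt{x\Omega}.\]
The theorem follows because $2\sqrt{12}<7$.
\end{proof}

\section{Covering Numbers of ReED}\label{app:cover}
\begin{lemma}\label{lem:cover}
Assume A.1--A.2, fix $\sigma\le s$, and let $0<\alpha\le1$.
\begin{enumerate}[label=(\alph*),nosep]
\item For fixed diffusion matrices, the margins with $w\in\sW(\sigma,s)$ have an $\alpha B$-cover whose size has logarithm at most
\[C|\sR|\bL^3\nu^4\alpha^{-2}\ln^5(n|\sV|d\bL\nu/\alpha).\]
\item If the diffusion matrices also range over all choices allowed by A.2, the same holds with
\[C(|\sV|+|\sR|\nu^2)\nu^2\alpha^{-2}\ln^5(n|\sV|d\nu/\alpha).\]
\end{enumerate}
\end{lemma}

We describe the scores by a short message. The sender knows $w$, and the receiver knows everything except $w$. Fix $\epsilon\in(0,1]$, to be chosen later, and put
\[D=\lceil4nd^2/\epsilon^2\rceil,\qquad Q=\lceil\log_2(3\sqrt D/\epsilon)\rceil .\]
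The alphabet consists of signed entities, signed triplets of $\sE$, the integers $1,\dots,Q$, and a constant number of separators. For a random vector $Y$, write $\|Y\|_{L_2}=(\EE\|Y\|^2)^{1/2}$.

\subsection{Describing the Columns of a Matrix}
A \emph{rule} maps an accuracy $\eta>0$ and a word to a column vector, and maps the empty word to zero. It may depend on the symbols received so far. A matrix $Y$ has \emph{price} $c$ if the receiver has a rule with the following property. There are $c_i\ge0$ with $\sum_ic_i\le c$ such that, for every $i$ and $\eta$, some word of length at most $c_i/\eta^2$ describes column $i$ within $\eta$ in every entry. The receiver need not know the $c_i$.

\begin{lemma}\label{lem:price}
\begin{enumerate}[label=(\alph*),nosep]
\item If the receiver knows $G$, whose rows have norms at most a known $a>0$, then $G\Theta$ has price $a^2\|\Theta\|_F^2$ for every $\Theta$.
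\item Applying a known $a$-Lipschitz function that vanishes at zero to each entry multiplies the price by at most $a^2$.
\item A sum of two matrices with prices $c$ and $c'$ has price $8(c+c')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), rescale so that $a=1$, and let $\theta$ be a column of $\Theta$. Start from $\theta'=0$. While some row has $|G[x](\theta-\theta')|>\eta$, add $\pm\eta G[x]^\top$ to $\theta'$, using the sign of this error. Each step lowers $\|\theta-\theta'\|^2$ by more than $\eta^2$. The signed row indices thus form a word of length at most $\|\theta\|^2/\eta^2$, and they determine $G\theta'$. For (b), use accuracy $\eta/a$. For (c), use accuracy $\eta/2$ twice, and put a separator before the second word if it is nonempty.
\end{proof}

\subsection{Sampling Shared Features}
\begin{lemma}\label{lem:sketch}
Let $H$ have at most $D$ columns and rows of norm at most one. Let $Y$ have the same shape and price $c$. There is a random pair $(F,\Pi)$, called a \emph{sketch} of $H$ from $Y$, such that:
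\begin{enumerate}[label=(\alph*),nosep]
\item the rows of $F$ have norms at most $22$, and $F$ can be sent with expected length at most $CQ^2c/\epsilon^2$;
\item $\EE\|\Pi W\|_F^2\le Q\|W\|_F^2$ for every fixed $W$;
\item for every row $x$ and every fixed $W$, with $e_x=\|Y[x]-H[x]\|$,
\[\|(F[x]\Pi-H[x])W\|_{L_2}\le e_x\|W\|_2+3\epsilon\|W\|_F .\]
\end{enumerate}
The matrix $\Pi$ is not sent.
\end{lemma}
\begin{proof}
Clip the entries of $Y$ to $[-1,1]$. This increases neither the price nor $e_x$. For $a=0,\dots,Q$, let $\eta_a=2^{-a}$. Form $Z^a$ by describing each column of $Y$ at accuracy $\eta_a$ and then setting to zero all entries of absolute value at most $2\eta_a$. Then $Z^0=0$ and $|Z^a_{xi}-Y_{xi}|\le3\eta_a$. Moreover, $Z^a_{xi}\ne0$ implies $|Y_{xi}|>\eta_a$. The increments $\Delta^a=Z^a-Z^{a-1}$, $1\le a\le Q$, therefore satisfy
\begin{equation}\label{eq:inc}
|\Delta^a_{xi}|\le9\eta_a\ind[\eta_a<|Y_{xi}|],\qquad
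\sum_a(\Delta^a_{xi})^2\le108Y_{xi}^2 .
\end{equation}
Also $\sum_a\Delta^a=Z^Q$ and $\|Z^Q[x]-Y[x]\|\le\epsilon$.

Select each pair $(i,a)$ for which column $i$ of $\Delta^a$ is nonzero, independently with probability $\pi_a=\min\{1,81Q\eta_a^2/\epsilon^2\}$. Note that
\begin{equation}\label{eq:var}
(\pi_a^{-1}-1)(\Delta^a_{xi})^2\le\epsilon^2/Q .
\end{equation}
For each selected pair, append column $i$ of $\Delta^a/\sqrt{\pi_a}$ to a matrix $F^0$, and append the $i$th unit row divided by $\sqrt{\pi_a}$ to $\Pi$. Obtain $F$ from $F^0$ by setting to zero every row whose norm exceeds $22$.

A selected pair is sent as the integer $a$, the two words for column $i$ at accuracies $\eta_a$ and $\eta_{a-1}$, and two separators. At least one of the words is nonempty, so $c_i/\eta_a^2\ge1$ and the length is at most $5c_i/\eta_a^2$. Multiplying by $\pi_a$ and summing proves (a). Part (b) follows from $\EE\Pi^\top\Pi\preceq QI$.

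The coordinates of $F^0[x]\Pi-Z^Q[x]$ are independent and centered, with variances at most $\epsilon^2$ by \eqref{eq:var}. Hence
\[\|(F^0[x]\Pi-Z^Q[x])W\|_{L_2}\le\epsilon\|W\|_F .\]
If $e_x<1$, then $\|Y[x]\|\le2$. By \eqref{eq:inc} and \eqref{eq:var}, the variable $\|F^0[x]\|^2$ then has mean at most $432$ and variance at most $432\epsilon^2$. By Chebyshev's inequality, it exceeds $22^2=484$ with probability at most $\epsilon^2$. A row that is set to zero has error $\|H[x]W\|\le\|W\|_2$. So in all cases,
\begin{align*}
\|(F[x]\Pi-H[x])W\|\le{}&(e_x+\epsilon)\|W\|_2+\|(F^0[x]\Pi-Z^Q[x])W\|\\
&+\ind\big[e_x<1,\ \|F^0[x]\|>22\big]\,\|W\|_2 .
\end{align*}
Taking $L_2$ norms proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
We first treat fixed diffusion matrices. Put $\epsilon_l=3l\nu\epsilon$. Our choice of $\epsilon$ will ensure $\epsilon_L\le1$.

\paragraph{Encoder.}
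At layer $l$ we build a sketch $(F,\Pi)$ of $H^{(l)}/\Phi_l$ and a sketch $(F',\Pi')$ of $\psi(H^{(l)})/(C_\psi\Phi_l)$. At $l=L$, both are instead sketches of $H^{(L)}/\Phi_L$. The two are independent given the earlier layers. We maintain, for every $v$ and every fixed $W$ with $\|W\|_2\le\sigma$ and $\|W\|_F\le s$,
\begin{equation}\label{eq:invariant}
\|(F[v]\Pi-H^{(l)}[v]/\Phi_l)W\|_{L_2}\le\sigma\epsilon_l ,
\end{equation}
together with the analogous bound for the second sketch. At $l=0$ the receiver knows both matrices, and we take $\Pi=\Pi'=I$.

Suppose the sketches at layer $l-1$ are available, and omit the superscript $(l)$ on weights and diffusion matrices. Put $b_r=\psi(R^{(l-1)}[r])U_r$, so that $\|b_r\|\le C_\psi\Lambda_{l-1}\sigma$. Define
\[
Y=\phi\Big(\Phi_{l-1}F\Pi W_0+\rho\Big(\sum_rS_r\big(C_\psi\Phi_{l-1}F'\Pi'W_r+\one b_r\big)\Big)\Big).
\]
By A.2, \eqref{eq:invariant} and Minkowski's inequality,
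\begin{equation}\label{eq:layer}
\|Y[v]-H^{(l)}[v]\|_{L_2}\le\sigma\tau\Phi_{l-1}\epsilon_{l-1}\le\Phi_l\epsilon_{l-1}.
\end{equation}
The argument of $\rho$ equals $G\Theta$, where $G$ concatenates the blocks $[S_rF',\,S_r\one]$ over all $r$. The receiver knows $G$, and its rows have norms at most $23k$. By Lemma~\ref{lem:sketch}(b),
\[\EE\|\Theta\|_F^2\le|\sR|Qs^2C_\psi^2(\Phi_{l-1}+\Lambda_{l-1})^2,\qquad \EE\|\Pi W_0\|_F^2\le Qs^2 .\]
Since $\Phi_l=\sigma(C_\phi\Phi_{l-1}+\kappa(\Phi_{l-1}+\Lambda_{l-1}))$, Lemma~\ref{lem:price} shows that $Y/\Phi_l$ and $\psi(Y)/(C_\psi\Phi_l)$ have expected price at most $C|\sR|Q\nu^2$. Conditionally on the earlier layers, build the new sketches from these matrices. Lemma~\ref{lem:sketch}(c) and \eqref{eq:layer} give \eqref{eq:invariant} at layer $l$. The expected message length for the layer is at most
\begin{equation}\label{eq:cost}
C|\sR|Q^3\nu^2/\epsilon^2 .
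\end{equation}

Next fix a score index $j$ and omit it. For each decoder we spend a further expected length \eqref{eq:cost}, after which the receiver has a function $\widehat f$ with
\begin{equation}\label{eq:score}
\EE|\widehat f(z)-f_w(z;T)[j]|\le C(\epsilon_L+\epsilon)B\qquad(z\in\sE).
\end{equation}

\paragraph{SM decoder.}
Write $a=H^{(L)}[h]/\Phi_L$, $a'=H^{(L)}[t]/\Phi_L$, $\hat a=F[h]\Pi$ and $\hat a'=F'[t]\Pi'$. Then
\[\hat a\overline U_r\hat a'^\top-a\overline U_ra'^\top
=(\hat a-a)\overline U_ra'^\top+\hat a\overline U_r(\hat a'-a')^\top .\]
Both terms vanish if the sketches are the exact ones of layer $0$. Otherwise, the first has expected absolute value at most $\sigma\epsilon_L$. For the second, condition on everything except the second sketch, and apply Lemma~\ref{lem:sketch}(c) with $W=(\hat a\overline U_r)^\top$. By Cauchy--Schwarz and \eqref{eq:layer}, its expected absolute value is at most
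\[\|\hat a\overline U_r\|_{L_2}(\epsilon_{L-1}+3\epsilon)\le\sigma(1+\epsilon_L)\epsilon_L .\]

The number $\Phi_L^2\hat a\overline U_r\hat a'^\top$ is linear in the known vector $F[h]\otimes F'[t]$, placed in a block indexed by $r$. This vector has norm at most $22^2$. By conditional independence, the coefficients have expected squared norm
\[\Phi_L^4\sum_r\EE\|\Pi\overline U_r\Pi'^\top\|_F^2\le|\sR|Q^2\nu^2B^2 .\]
Lemma~\ref{lem:price}(a) at accuracy $\epsilon B$ gives \eqref{eq:score}.

\paragraph{TD decoder.}
Let $Z[z]$ be the vector inside the norm in the TD score, so that $\|Z[z]\|\le B$. Put
\[\widehat Z[z]=\Phi_L\big(F[h]\Pi\overline W_r-F[t]\Pi V_r\big)+R^{(L)}[r]\overline U_r .\]
By \eqref{eq:invariant}, $\|\widehat Z[z]-Z[z]\|_{L_2}\le B\epsilon_L$. Moreover $\widehat Z=G\Theta$, where row $z$ of $G$ is $(F[h],-F[t],1)$ placed in block $r$, and $\EE\|\Theta\|_F^2\le|\sR|Q\nu^2B^2$.

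We handle the norm with the Gaussian embedding of $\ell_2$ into $\ell_1$~\cite{flm}. Let $\Gamma$ have $D$ columns and independent $N(0,1/D)$ entries, and let $u=\sqrt{\pi/(2D)}\,\one$. With absolute values taken entrywise, $|Z[z]\Gamma|u$ has mean $\|Z[z]\|$ and variance at most $B^2/D$. Also $\EE\|\Gamma\Gamma^\top-I\|_F^2\le2d^2/D$. By the choice of $D$ and the inequalities of Chebyshev and Markov, we can fix a $\Gamma$ with
\[\|\Gamma\|_2\le2,\qquad \big|\,|Z[z]\Gamma|u-\|Z[z]\|\,\big|\le\epsilon B\quad(z\in\sE).\]
The receiver need not know $\Gamma$, since it is absorbed into $\Theta$.

The matrix $|Z\Gamma|/(2B)$ has rows of norm at most one. The matrix $|\widehat Z\Gamma|/(2B)$ approximates each of these rows within $\epsilon_L$ in $L_2$, and it has expected price at most $C|\sR|Q\nu^2$. Send a sketch $(F^*,\Pi^*)$ of the former from the latter. Then describe $F^*\Pi^*u$ at accuracy $\epsilon$, with expected length at most $CQ/\epsilon^2$. Since $\|u\|=\sqrt{\pi/2}$, multiplying the result by $-2B$ gives \eqref{eq:score}.

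\paragraph{From messages to a cover.}
Take $\epsilon=\alpha/(C_1\bL\nu)$ with $C_1$ a large constant. By \eqref{eq:score}, at each $z$ the error exceeds $\alpha B/2$ with probability at most $1/4$. Repeat the whole construction independently $\lceil8\ln(4n)\rceil$ times and take the pointwise median. By Hoeffding's inequality, the median is within $\alpha B/2$ at every triplet with probability at least $3/4$. The total length is at most twice its expectation with probability at least $1/2$. Hence every $w$ has an accurate description of length at most
\[C\bL|\sR|Q^3\nu^2\epsilon^{-2}\ln(4n).\]
Describe both scores and count the words of this length. This proves (a).

For (b), the sender also knows the diffusion matrices and the receiver does not. The matrix $Y=H^{(L)}/\Phi_L$ has price $|\sV|$, by Lemma~\ref{lem:price}(a) with $G=I$. Send two independent sketches of $Y$ from itself. The decoder steps do not use the diffusion matrices, and they apply with $\epsilon_{L-1}$ and $\epsilon_L$ replaced by $0$ and $3\nu\epsilon$. One repetition has expected length at most $CQ^3(|\sV|+|\sR|\nu^2)/\epsilon^2$. Take $\epsilon=\alpha/(C_1\nu)$ and finish as above. \qed

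\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:second}}\label{app:main}
\begin{lemma}[Perturbation of the Graph]\label{lem:perturb}
Assume A.1--A.2. Let $T$ be fixed with $|T|\le m$, let $T'\subseteq T$ be random, and put
\[a_l=\frac1k\max_v\EE\sum_r\|S_r^{(l)}(T')[v]-S_r^{(l)}(T)[v]\|_1 .\]
Then $\EE|g_w(z;T')-g_w(z;T)|\le4B\sum_{l=1}^La_l$ for all $z$ and all $w\in\sW(\sigma,s)$.
\end{lemma}
\begin{proof}
Use primes for quantities computed from $T'$, and let $\Psi_l=\max_v\EE\|H'^{(l)}[v]-H^{(l)}[v]\|$. Write
\[S_r'M_r'-S_rM_r=(S_r'-S_r)M_r'+S_r(M_r'-M_r).\]
At layer $l$, the rows of $M_r'$ have norms at most $C_\psi\sigma(\Phi_{l-1}+\Lambda_{l-1})$. The matrix $S_r$ is deterministic, and the relation representations do not depend on the graph. Therefore
\[\Psi_l\le\sigma\tau\Psi_{l-1}+a_l\sigma\kappa(\Phi_{l-1}+\Lambda_{l-1})\le\sigma\tau\Psi_{l-1}+a_l\Phi_l .\]
Since $\Psi_0=0$ and $\sigma\tau\Phi_{l-1}\le\Phi_l$, we get $\Psi_L\le\Phi_L\sum_la_l$. In expectation, a TD score changes by at most $2\sigma\Psi_L$ and an SM score by at most $2\sigma\Phi_L\Psi_L$. Both are at most $2B\sum_la_l$, and a margin is a difference of two scores.
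\end{proof}

\paragraph{Masked classifier.}
First fix $\sigma$ and $s$. The gap never exceeds $1-p$, so we may assume $\bL\nu\beta\le n$. By Lemma~\ref{lem:cover}(a) with $\alpha=1/(12J\beta)$, condition (i) of Theorem~\ref{thm:general} holds with $K=C|\sR|\bL^3\nu^4\beta^2\lambda^7$. By Lemma~\ref{lem:perturb} and A.3, condition (ii) holds with $A=8\bL\beta$. Since $J\le C\lambda$, we obtain $\Gap_\gamma(f_w^\circ)\le\varepsilon_*$ on $\sW(\sigma,s)$.

\paragraph{Uniformity in the norms.}
The number $B$ is a positive constant times a positive power of $\sigma$. For integers $i,j\ge0$, let $\sigma_i$ solve $B=2^i\gamma$, and apply the result to $\sW(\sigma_i,2^j\sigma_i)$ with failure probability $\delta2^{-i-j-2}$. Every $\sW(\sigma,s)$ lies in one of these classes with $2^i\le2\beta$ and $2^j\le2\nu$. The extra term $(i+j+2)\ln2$ is at most $C\nu^2\beta^2$, so it only changes $C$.

\paragraph{Unmasked classifier.}
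In A.3 with $T=\hE$, keep only the outcomes in which exactly one triplet is deleted. Dividing by $q$ and letting $q\to0$ gives
\[\sum_{z\in\hE}\sum_r\|S_r^{(l)}(\hE\setminus\{z\})[v]-S_r^{(l)}(\hE)[v]\|_1\le2k\qquad\text{for all }l,v .\]
Apply Lemma~\ref{lem:perturb} with $T'=\hE\setminus\{z\}$, bound the maximum over $v$ by a sum, and sum over $z$. This yields
\[\sum_{z\in\hE}|g_w(z;\hE\setminus\{z\})-g_w(z;\hE)|\le8LB|\sV| .\]
At most $16L\beta|\sV|$ of these terms exceed $\gamma/2$. Hence
\[\sL_{\gamma/2,\hE}(f_w^\circ)\le\sL_{\gamma,\hE}(f_w)+16L\beta|\sV|/m .\]
The two classifiers agree outside $\hE$, so
\[\Gap_\gamma(f_w)\le\Gap_{\gamma/2}(f_w^\circ)+16(1-p)L\beta|\sV|/m .\]
Using the masked bound at $\gamma$ and at $\gamma/2$, each with failure probability $\delta/2$, proves Theorem~\ref{thm:main}. \qed

\paragraph{Fixed and arbitrary diffusion.}
We may assume that the number $K$ in Theorem~\ref{thm:second} is at most $n$, since otherwise the bound is trivial. Take $\alpha=1/(4\beta)$ in the corresponding part of Lemma~\ref{lem:cover}. This gives a $\gamma/4$-cover of size at most $\exp(CK\lambda^5)$ that does not depend on $\hE$. Lemma~\ref{lem:fixed} and the same union bound over the norms prove Theorem~\ref{thm:second}. \qed

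\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In all constructions, $\phi$ and $\psi$ are the identity, unspecified weights are zero, and every margin is either zero or larger than $\gamma$. A zero margin counts as an error, as in~\cite{reed}. Thus \eqref{eq:gap} is an equality, and at $p=1/2$,
\begin{equation}\label{eq:count}
n\Gap_\gamma=\#\{\text{held-out errors}\}-\#\{\text{training errors}\}.
\end{equation}

\paragraph{Instances for (a) and (b).}
Let $a=1$ in part (a) and $a=b$ in part (b), and write $n=|\sR|b^2aN$. For each \emph{cell} $(r,i)\in\sR\times\{1,\dots,b^2\}$, create $N$ stars on fresh entities. A star has one tail and $a$ heads, joined by true triplets with relation $r$. Its heads have feature $(1,\mathbf e_i)$, where $\mathbf e_i$ is a unit vector in $\mathbb R^{b^2}$, and its tail has feature $(1,0)$. Every relation has the scalar feature $1$, and $U_0=1$.

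The hidden dimension is two. Let $W_0$ copy the constant feature into the first coordinate. For $\theta\in\{0,1\}^{\sR\times b^2}$, let the second column of $W_r$ be $(0,\theta_{r1},\dots,\theta_{rb^2})^\top/(2b)$. Messages will affect only the second coordinate, so $H^{(1)}[v]=(1,u_v)$ with $u_v\ge0$. Both decoders can realize
\[f(z)[1]=-u_t,\qquad f(z)[0]=-1/(4b).\]
For TD, take $V_r^1=(0,1)^\top$ and $\overline U_r^0=1/(4b)$. For SM, set entry $(1,2)$ of $\overline U_r^1$ to $-1$ and entry $(1,1)$ of $\overline U_r^0$ to $-1/(4b)$. Put $\gamma=1/(8b)$.

In (a), let $S_r$ be the fixed adjacency matrix of the stars with relation $r$, and take $\rho(x)=x/2$. Then $u_t=\theta_{ri}/(4b)$, so a triplet is an error exactly when $\theta_{ri}=1$.

In (b), take $U_r=(0,1)$ and let $I=\{b/2,b/2+2,\dots\}\cap[0,b]$. Let $\rho$ be the piecewise linear interpolation of the values $0$ at all integers and $1/(4b)$ at the points $j+j/(2b)$, $j\in I$. These points have fractional parts in $[1/4,1/2]$, so $\rho$ is $(1/b)$-Lipschitz. A tail that receives $j$ messages has
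\[u_t=\rho\big(j+j\theta_{ri}/(2b)\big)=\theta_{ri}\,\ind[j\in I]/(4b).\]
So a triplet is a masked error exactly when $\theta_{ri}=1$ and the number of other training triplets in its star lies in $I$.

In both cases all weight matrices have Frobenius norm at most one. We may take $k=a$ and $C_\rho=1/a$. Then $\kappa=1$, $B$ is an absolute constant, and $\beta=\Theta(b)$.

\paragraph{Expected gap in (a) and (b).}
Consider a star with $X$ training triplets. If $\theta_{ri}=0$, it contributes zero to \eqref{eq:count}. If $\theta_{ri}=1$, it contributes
\[Y=1-2X\ \text{ in (a)},\qquad Y=(b-X)\ind[X\in I]-X\,\ind[X-1\in I]\ \text{ in (b)}.\]
Let $Z_{ri}$ be the sum of $Y$ over the stars of a cell. The maximum of \eqref{eq:count} over $\theta$ is $M=\sum_{r,i}(Z_{ri})_+$.

First include each triplet in the training set independently with probability $1/2$. Whether a triplet is an error is independent of its own inclusion, so $\EE Y=0$. Clearly $|Y|\le a$. We claim that $\EE Y^2\ge a^2/32$, which is immediate in (a). In (b), the binomial probabilities decrease above $b/2$, so
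\[\Pr(X-1\in I)\ge\tfrac12\Pr(X>b/2)\ge\tfrac18 .\]
On this event $X\notin I$ and $|Y|=X\ge b/2$, which proves the claim.

It follows that $\EE Z_{ri}^2\ge Na^2/32$ and $\EE Z_{ri}^4\le3N^2a^4$. By H\"older's inequality, for an absolute constant $c_0>0$,
\[\EE(Z_{ri})_+=\tfrac12\EE|Z_{ri}|\ge\frac{(\EE Z_{ri}^2)^{3/2}}{2(\EE Z_{ri}^4)^{1/2}}\ge c_0a\sqrt N .\]
Summing over the cells gives $\EE M\ge c_0\sqrt{|\sR|b^2an}$.

Now add or remove uniformly chosen triplets until the training set has size $n/2$. The result is a uniform $n/2$-subset. The expected number of changes is at most $\sqrt n/2$, and each changes $M$ by at most $2a$. In our sampling model, therefore,
\[\EE M\ge c_0\sqrt{|\sR|b^2an}-a\sqrt n\ge\tfrac12c_0\sqrt{|\sR|b^2an},\]
where the last step uses $a\le b$ and $b\ge b_0:=4/c_0^2$. Dividing by $n=2m$ proves (a) and (b).

\paragraph{Part (c).}
Take one head $h$, $N$ tails, and $b$ relations, and let all $Nb$ triplets $(h,r,t)$ be true. If $n>Nb$, add $n-Nb$ false triplets between tails, using one extra relation whose weights are zero. These send no messages and are always errors, so their expected contribution to \eqref{eq:count} is zero.

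The head has scalar feature $1$, and all other entity and relation features are $0$. Index the hidden coordinates by $0,\dots,b$. Take $W_0=\mathbf e_0$, $W_r=\mathbf e_r$ and $\rho(x)=x/b$. Then
\[H^{(1)}[h]=\mathbf e_0,\qquad H^{(1)}[t]=\frac1b\sum_{r=1}^b\ind[(h,r,t)\in\hE]\,\mathbf e_r .\]
Take $V_r^0=\mathbf e_r^\top$ for TD, or $\overline U_r^1=\mathbf e_0^\top\mathbf e_r$ for SM. A true triplet then has margin $1/b$ if it is in $\hE$, and margin $0$ otherwise. With $\gamma=1/(2b)$, the expectation of \eqref{eq:count} is $Nb/2$, so $\EE\Gap_\gamma(f_w)=Nb/(4m)$. All weight matrices have Frobenius norm at most one. Taking $k=b$, $C_\rho=1/b$ and $x_{\rm ent}=x_{\rm rel}=1$ gives $\beta=\Theta(b)$. \qed

\end{document}
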